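# On the Polynomial Incompleteness of Complete Invariant Geometric Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Kang and Zhang proved that GeoNGNN, all geometric subgraph GNNs with a local aggregation, and DimeNet distinguish every pair of non-isomorphic 3D point clouds. The subgraph GNN hierarchy therefore collapses on such inputs, which they tentatively attribute to the low rank of distance graphs. We show that their result cannot be strengthened from separating clouds to computing invariant polynomials, a guarantee that high-order equivariant networks do have. Our lower bounds hold in $\mathbb R^3$ for fully-connected models with smooth layers, at any depth and width. Although one marked node gives completeness, $\Theta(N)$ marks are necessary and sufficient for computing all $N$-body polynomials. We further prove that: 1) a four-layer DimeNet computes an 18-body polynomial that GeoNGNN, GeoGNN-AK, GeoDSS-GNN and GeoSUN cannot compute; 2) the distance forms of DimeNet, SphereNet and GemNet cannot compute an explicit edge-level polynomial of degree 24. Finally, we construct two clouds in $\mathbb R^6$ on which the collapse fails for separation itself, with no smoothness assumption.

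## 1 Introduction

Invariant geometric models see a point cloud through scalars such as distances. Plain distance message passing (DisGNN) confuses some 3D clouds (Pozdnyakov & Ceriotti, 2022). Li et al. (2025) showed that marking one node repairs this. Their model, GeoNGNN, is E(3)-complete, and so is every model that can simulate it. Architectures that form a strict hierarchy on graphs (Zhang et al., 2023) thus have equal separation power in $\mathbb R^3$.

High-order equivariant networks have a stronger property: they compute every invariant polynomial exactly (Dym & Maron, 2021; Hordan et al., 2026). Low rank could give invariant models this property too. Distances in $\mathbb R^3$ satisfy many identities, so a polynomial that a model cannot compute on general weighted graphs may equal one that it can compute on clouds. We therefore ask: *does the hierarchy also collapse for polynomials?*

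It does not. We first show that **no fixed number of marks lets GeoNGNN compute all invariant polynomials**. We then allow communication between subgraphs and prove that **all the named subgraph GNNs of Li et al. miss a polynomial that DimeNet computes**. At the edge level, **all the models they prove E(3)-complete, taken in distance form, miss a matrix product of degree 24**. These three results share one method. We evaluate polynomials at complex points where chosen distances vanish, and counting vertex degrees then forces cycles that the model cannot create.

We also show that **in $\mathbb R^6$ DimeNet separates clouds that those subgraph GNNs cannot**, even when their layers are arbitrary functions.

## 2 Related Works

Delle Rose et al. (2023) proved that $(d-1)$-FWL is complete in $\mathbb R^d$, and Dym et al. (2026) gave a complete 3D model with vector features. The extended version of the former paper shows that 2-FWL is incomplete in $\mathbb R^6$. Its example defeats DimeNet and subgraph GNNs alike, so it does not separate them. Our example in $\mathbb R^6$ combines a twist in the manner of Cai et al. (1992) with the exchange of distances used by Pozdnyakov & Ceriotti (2022).

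On graphs, Puny et al. (2023) measure expressiveness by polynomials. Zhang et al. (2024) measure it by homomorphism counts, and show that the basic subgraph GNN counts the connected patterns that become forests after one vertex is deleted. Lemma A.2 below adapts this bookkeeping. Their lower bounds do not transfer to $\mathbb R^3$, because pattern polynomials become linearly dependent in fixed dimension (see Komiske et al., 2020). Our proofs account for all such dependencies.

The distinction between separating and generating invariants is classical (Derksen & Kemper, 2002), as is the spinor parametrization of null vectors that we use. Hordan et al. (2026) bound the *degree* needed to separate clouds. To our knowledge, no earlier work separates the polynomial expressiveness of the complete invariant architectures in $\mathbb R^3$.

## 3 Preliminary

### 3.1 Notations and Definitions

A cloud $P\in\mathbb R^{n\times3}$ has distances $d_{ij}$. A *pattern* $G$ is a finite simple graph with positive edge weights $\omega_{ij}\in\frac12\mathbb Z$. Non-edges have weight zero. The *degree* of a vertex is the total weight of its edges. Put

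$$F_G(P)=\sum_{\varphi:V(G)\to[n]}\ \prod_{ij\in E(G)}d_{\varphi(i)\varphi(j)}^{\,2\omega_{ij}}.$$

If all weights are integers, $G$ is *integral*, and $F_G$ is a permutation- and E(3)-invariant polynomial. An *$N$-body polynomial* is a linear combination of such $F_G$ with at most $N$ vertices. In a *rooted* pattern the images of the roots are prescribed, so two roots define an edge-level function.

**Definition 3.1 (Miss).** A family of models *misses* a homogeneous polynomial $F$ of degree $D$ if, for each $n\ge2D+2$, there is $c>0$ such that every model $f$ in the family satisfies

$$\liminf_{\varepsilon\to0}\ \varepsilon^{-D}\sup_{\operatorname{diam}P\le\varepsilon}|f(P)-F(P)|\ \ge\ c .$$

For edge-level functions we also maximize over pairs of distinct indices.

Thus no model computes $F$, and the relative error on small clouds is bounded below independently of depth, width and parameters.

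### 3.2 Models

All models are fully connected. A *geometric subgraph GNN* (Li et al., 2025) stores vectors $h_{uv}$, initialized from $\mathbb 1_{u=v}$ and $d_{uv}$. A layer updates $h_{uv}$ using some of the following operations, where $w$ ranges over $[n]$:

- **Single-point:** $h_{uu}$, $h_{vv}$, $h_{vu}$.
- **Global:** $\{\!\{h_{uw}\}\!\}$, $\{\!\{h_{wv}\}\!\}$.
- **Local:** $\mathsf L_u=\{\!\{(h_{uw},d_{vw})\}\!\}$, $\mathsf L_v=\{\!\{(h_{wv},d_{uw})\}\!\}$.

The output pools over one index and then the other.

**Definition 3.2 (One-sided and two-sided).** A model with a local operation is *two-sided* if it also uses the other local operation or $h_{vu}$. Otherwise it is *one-sided*.

By transposing all features, we may assume that a one-sided model uses $\mathsf L_u$. GeoNGNN, with any number of outer layers, is one-sided. So are GeoIDGNN, GeoDS-GNN, GeoOSAN, GeoGNN-AK(-ctx), GeoDSS-GNN and GeoSUN, whose aggregations are compositions of the permitted operations.

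*$k$-marked GeoNGNN* runs DisGNN once for each $(u_1,\dots,u_k)\in[n]^k$, initializing node $v$ with all $\mathbb 1_{v=u_i}$ and $d_{vu_i}$. It pools over $v$, and then once over all tuples, as in Qian et al. (2022). For $k=1$ this is GeoNGNN without outer layers, which is already complete.

We take the remaining models in *distance form*, with angles replaced by the distances that determine them.

- DimeNet aggregates $\{\!\{(h_{wu},d_{wv})\}\!\}$, and pools over $u$ and then $v$.
- SphereNet, without its azimuthal angle, adds global operations to DimeNet.
- GemNet aggregates, over all pairs $(a,b)$, the feature $h_{ab}$ and the distances among $u,v,a,b$.
- 2-FWL aggregates $\{\!\{(h_{uw},h_{wv})\}\!\}$.

A model is *smooth* if each multiset is encoded by a sum of messages and all component maps are $C^\infty$. Messages may depend on the receiving feature. This covers MLPs with smooth activations, Gaussian radial bases and softmax attention. Whenever we say that a model *computes* a polynomial, polynomial component maps suffice.

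## 4 How Many Marks Does a Polynomial Need?

One mark suffices for completeness, whatever the size of the cloud. For polynomials, the number of marks must grow linearly with the body order.

**Theorem 4.1 (Linearly many marks).** *For every $k\ge1$, DimeNet computes a $(20k+2)$-body polynomial that smooth $k$-marked GeoNGNNs miss. For $k=1$ there is such a polynomial with 13 bodies and degree 50. Conversely, $N$-marked GeoNGNN computes every $N$-body polynomial.*

**Key idea.** Over the complex numbers, points can be placed so that $d_{ij}^2=\det(\sigma_i,\sigma_j)^2$ with $\sigma_i\in\mathbb C^2$. Identities between pattern polynomials then split according to vertex degrees. We give several *hub* vertices the same $\sigma$ and extract one coefficient. This kills every pattern except those whose other vertices induce a perfect matching. For suitable degrees, each surviving pattern is connected and retains a cycle after any $k$ deletions. The proof is in Appendix A.2.

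## 5 On the Hierarchy of Complete Invariant Models

The patterns in Theorem 4.1 are trees of triangles, which can be computed by passing node features between subgraphs. We now treat models that have this ability.

### 5.1 Separating Geometric Subgraph GNNs from DimeNet

**Theorem 5.1 (No collapse in three dimensions).** *There is an 18-body polynomial that is computed by four-layer DimeNet and by every two-sided architecture, and is missed by smooth one-sided geometric subgraph GNNs.*

This divides the complete subgraph GNNs of Li et al. exactly: a smooth architecture can compute the polynomial if and only if it is two-sided.

**Key idea.** We place two hubs infinitesimally close together and count dimensions. Patterns with a cut vertex contribute little, as do patterns whose non-hub vertices induce a disconnected graph. The remaining patterns of a one-sided model are nearly stars, so their polynomials are even in almost every variable. DimeNet reaches more parity classes. The proof is in Appendix A.3.

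### 5.2 An Edge-Level Limit for Well-Established Models

**Theorem 5.2 (A missing matrix product).** *Let $A_{uw}=d_{uw}^2\sum_x d_{ux}^8d_{xw}^2$. Two layers of 2-FWL compute the degree-24 edge-level polynomial $AA^\top$. It is missed by the edge features of smooth geometric subgraph GNNs, DimeNet, SphereNet and GemNet.*

**Key idea.** The two ends of the edge serve as hubs. Degree counting forces a connected set of three vertices, each adjacent to an end, in which both ends have at least two neighbors. None of these models can create such a set. The proof is in Appendix A.4.

### 5.3 Separation Power in Six Dimensions

In a slightly higher dimension, the division in Theorem 5.1 is visible without smoothness.

**Theorem 5.3 (No collapse of separation power in $\mathbb R^6$).** *There are two clouds of 180 points in $\mathbb R^6$ that four-layer DimeNet and every two-sided architecture can distinguish, but no one-sided model can, whatever its component functions.*

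**Key idea.** We take three orthogonal planes and couple their orientations pairwise, using congruences modulo 3, 4 and 5. The couplings are consistent in one cloud and inconsistent in the other. Each point is fixed by a symmetry that reverses all three orientations, so one mark cannot detect the inconsistency. A strip of four triangles can. The proof is in Appendix A.5.

### 5.4 Summarization and Discussion

**Fixed scale.** Missing a polynomial also has consequences away from small clouds.

**Proposition 5.4.** *Fix one of the missed polynomials $F$ above, of degree $D$, and fix $n\ge2D+2$. Let $f$ be a model in the corresponding family.*

1. *If its component maps are real analytic, then $f(P)\ne F(P)$ for almost every $P$.*
2. *Suppose its derivatives of order $D+1$ in the variables $d_{ij}\in[0,1]$ are bounded by $B$. Then $\sup_{\operatorname{diam}P\le1}|f-F|\ge c'(1+B)^{-D}$, where $c'>0$ is independent of $f$.*

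**Relation to completeness.** Complete models can still approximate $F$ uniformly on compact sets. By Proposition 5.4, they can do so only with derivatives that diverge as the error tends to zero.

## 6 Conclusion and Limitation

**Conclusion.** The completeness theorems of Li et al. do not extend to polynomial computation. In $\mathbb R^3$, marking alone needs $\Theta(N)$ marks, one-sided models miss polynomials of DimeNet, and DimeNet misses edge-level polynomials of 2-FWL. In $\mathbb R^6$, one-sided and two-sided models differ even in separation power.

**Limitation.** The polynomial in Theorem 5.1 comes from a dimension count, and its degree is very large. The 3D bounds require smoothness at zero distance, so they do not cover ReLU layers, raw angles or division by the size of the cloud. We do not decide whether two-sided models compute all cloud-level invariant polynomials, or whether Theorem 5.3 has an analogue in dimension four or five.

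## A Proof of Main Conclusions

### A.1 Preparation

Call a pattern a *zigzag* if there is a rooted tree on its vertex set such that every edge of the pattern joins a vertex to its parent or grandparent.

**Lemma A.1 (Computing zigzags).** *If $G$ is an integral zigzag whose tree has height $\ell$, DimeNet computes $F_G$ with $\ell-1$ layers. Every two-sided architecture also computes $F_G$. The same holds when each edge carries an arbitrary polynomial in its distance.*

*Proof.* For a vertex $c$ with parent $p$, define recursively

$$h^c_{uv}=d_{uv}^{2\omega_{cp}}\prod_{c'\text{ child of }c}\ \sum_w h^{c'}_{wu}\,d_{wv}^{2\omega_{c'p}}.$$

Each level of the recursion above the leaves is one DimeNet layer. Then $F_G=\sum_v\prod_c\sum_uh^c_{uv}$, with $c$ ranging over the children of the root.

A two-sided model can store both $h$ and $h^\top$. DimeNet's aggregate is $\mathsf L_u$ applied to $h^\top$, and its transpose is $\mathsf L_v$ applied to $h$. If only one of these is available, the operation $h_{vu}$ supplies the other. The form of the edge factors plays no role. ∎

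A *block* of a graph is a maximal connected subgraph with no cut vertex of its own.

**Lemma A.2 (Taylor patterns).** *Regard a smooth model as a function of independent variables $d_{ij}$, $i<j$. Each homogeneous part of its Taylor series at $0$ is a linear combination of functions $F_G$ of that degree, with $G$ restricted as follows.*

*(a) For $k$-marked GeoNGNN, each component of $G$ becomes a forest after deleting at most $k$ vertices.*

*(b) For a one-sided model, each block of $G$ becomes a forest after deleting one vertex.*

*(c) For an edge feature $h_{uv}$, $u\ne v$, of a model listed in the last sentence of Theorem 5.2, each component of $G-\{u,v\}$ contains at most one neighbor of $u$, or at most one neighbor of $v$, or at most two vertices adjacent to a root.*

*Proof.* We induct over operations, using one root for each index of a feature. Roots may coincide, which contributes the indicator that their indices are equal. Multiplication glues patterns along their roots. A term that acquires a loop is zero.

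At $d=0$, a feature depends only on which of its indices coincide. The indicator of each such case is a combination of edgeless rooted patterns. Expanding a smooth map separately in each case therefore produces only linear combinations of products. Likewise, a message expands into products of a receiver term, a sender term and powers of distances. It suffices to find a class of rooted patterns that contains the initial features and is closed under edge deletion, gluing and the linear aggregations.

(a) Use the patterns that become forests when the roots $u_1,\dots,u_k$ are deleted. Gluing joins two such forests at $v$, or deletes $v$ if it coincides with a mark. Aggregation adds a leaf. The final readout takes disjoint unions.

(b) Let $\mathcal B$ be the class in the statement. It is closed under minors, disjoint unions and gluing at one vertex. Use rooted patterns of two kinds:

- $u=v$ and $G\in\mathcal B$;
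- $u\ne v$, $G+uv\in\mathcal B$, and the block of $G+uv$ containing $uv$ becomes a forest after deleting $u$.

Gluing two patterns of the second kind merges their root blocks. After deleting $u$, the merged block consists of two forests sharing only $v$. Gluing with a pattern of the first kind contracts $uv$ and then glues at one vertex.

The operations $h_{uu}$, $h_{vv}$ and the global sums produce a member of $\mathcal B$ with one root isolated, so the added edge $uv$ is a bridge.

Applied to a pattern with roots $u\neq w$, the operation $\mathsf L_u$ gives a subgraph of $G+uw+wv+uv$. Its root block minus $u$ is the old forest with a new leaf $v$. If $u=w$, then $uv$ is a bridge. Finally, pooling consists of global operations.

(c) Use the patterns in the statement, together with all patterns whose roots coincide. Gluing patterns with distinct roots keeps their components separate, and the condition is symmetric under transposition. GemNet's aggregation leaves at most two non-root vertices adjacent to the roots. Every other operation produces a root with at most one neighbor. ∎

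For an integral pattern and vectors $\sigma_i\in\mathbb C^2$, set

$$M_G=\prod_{ij\in E(G)}\det(\sigma_i,\sigma_j)^{2\omega_{ij}}.$$

**Lemma A.3 (Reduction to determinants).** *Let $\mathcal G$ be a class in Lemma A.2. Let $G_0$ be an integral pattern without isolated vertices, and let $D$ be the degree of $F_{G_0}$. Call an integral pattern on $V(G_0)$ compatible if every vertex has the same degree as in $G_0$. Let $S$ be the sum of $M_{G'}$ over the compatible relabelings $G'$ of $G_0$, with any roots fixed.*

*If $S$ is outside the span of the $M_G$ with $G\in\mathcal G$ compatible, then the corresponding smooth models miss $F_{G_0}$.*

*Proof.* Fix $n\ge2D+2$. Let $\mathcal W$ be the span of the functions $F_G$ on $\mathbb R^{n\times3}$ with $G\in\mathcal G$ and degree at most $D$. Suppose that $F_{G_0}\in\mathcal W$. We derive a contradiction in three steps.

**Removing the sums.** Each pattern involved has at most $R=2D$ non-isolated vertices. An isolated non-root vertex only multiplies $F_G$ by $n$, so we may give every pattern exactly $R$ non-root vertices. The supposed identity becomes

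$$\sum_{i_1,\dots,i_R\in[n]}K(p_{i_1},\dots,p_{i_R})=0,$$

where $K$ is the symmetrized linear combination of the patterns' distance products.

Take a cloud with $n_i$ copies of a point $q_i$, for $i\le R$. The left side is a form of degree $R$ in the $n_i$. It vanishes at all nonnegative integer vectors with sum $n\ge R$. By Lagrange interpolation on a simplex it vanishes on their hyperplane, and by homogeneity it vanishes everywhere. Its coefficient of $n_1\cdots n_R$ is $R!\,K(q_1,\dots,q_R)$, so $K=0$.

With two roots, add their positions with multiplicities at least one. The multiplicity vectors form a translated simplex grid of order $n-2\ge R$, and the same argument applies.

**Removing odd powers.** The $d_{ij}^2$ are pairwise non-proportional irreducible polynomials in the coordinates. Hence the square-free products of the $d_{ij}$ are linearly independent over the rational functions. The contribution of the integral patterns to $K$ therefore vanishes by itself. This is a polynomial identity, so it holds at complex points.

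**Restricting to null vectors.** For $\sigma=(\alpha,\beta)$ put

$$q(\sigma)=\tfrac12\big(\alpha^2-\beta^2,\ \mathrm i(\alpha^2+\beta^2),\ 2\alpha\beta\big).$$

Under the bilinear dot product, $q(\sigma)\cdot q(\sigma')=-\frac12\det(\sigma,\sigma')^2$. Substituting $q_i=q(\sigma_i)$ thus gives $d_{ij}^2=\det(\sigma_i,\sigma_j)^2$. Each $M_G$ is homogeneous of degree $2\deg(i)$ in $\sigma_i$. The component of the identity with the degrees of $G_0$ puts a positive multiple of $S$ in the forbidden span. Hence $F_{G_0}\notin\mathcal W$.

**Error bound.** The space $\mathcal W$ is finite-dimensional and spanned by homogeneous functions. So $F_{G_0}$ has distance $c>0$ from it in the supremum norm on clouds of diameter at most one. By Lemma A.2, the Taylor polynomial $T$ of order $D$ of a model $f$ lies in $\mathcal W$, and so does $P\mapsto\varepsilon^{-D}T(\varepsilon P)$. Taylor's theorem gives

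$$\sup_{\operatorname{diam}P\le\varepsilon}|f-F_{G_0}|\ \ge\ c\,\varepsilon^D-CB\,\varepsilon^{D+1}\qquad(0<\varepsilon\le1).\tag{1}$$

Here $B$ is as in Proposition 5.4, and $C$ depends only on $n$ and $D$. ∎

*Proof of Proposition 5.4.* All three lower bounds are proved through Lemma A.3, so (1) holds. Taking $\varepsilon=\min\{1,c/(2C(1+B))\}$ proves part 2. For part 1, $f-F$ is analytic on the connected, dense, full-measure set of clouds with distinct points. It is not identically zero there, by (1) and continuity, so its zero set has measure zero. ∎

### A.2 Proof of Theorem 4.1

Take $4k$ hubs of degree $8k+1$. Take $2p$ further vertices, called *ends*, of degree $2k+1$, where $p=8k+1$. There are $20k+2$ vertices in total.

**The functional.** Set $\sigma=(1,0)$ at each hub and $\sigma_i=(t_i,1)$ at each end. Let $\Lambda(M_G)$ be the coefficient of $t_1\cdots t_{2p}$.

Suppose that $G$ has the prescribed degrees and $\Lambda(M_G)\ne0$. Then no two hubs are adjacent, so the total weight between ends is

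$$\tfrac12\big(2p(2k+1)-4kp\big)=p.$$

Every $t_i$ must occur, so these edges form a perfect matching with unit weights. Call its edges *dominoes*. Conversely, every pattern of this form has $\Lambda(M_G)=(-2)^p$.

**These patterns violate Lemma A.2(a).** Each end sends weight $2k$ to the hubs. A component with $h'$ hubs and $p'$ dominoes satisfies $(8k+1)h'=4kp'$. Thus $4k$ divides $h'$, and $G$ is connected.

Delete at most $k$ vertices, of which $z$ are hubs. Call a domino *lost* if one of its ends is deleted or loses all its hub neighbors. At most $\lfloor z(8k+1)/(2k)\rfloor=4z$ ends lose all their hub neighbors. So at most $4z+(k-z)\le4k$ dominoes are lost, and at least $4k+1$ remain.

Each remaining domino gives a triangle or a path between two remaining hubs. These paths are internally disjoint, and there are at most $4k$ hubs. A cycle therefore remains.

**The target.** Partition an interval of length $4kp$ into consecutive pieces of length $8k+1$, one per hub. Partition it again into pieces of length $2k$, one per end. Join each hub to each end with weight equal to their overlap. Pair consecutive ends into dominoes, and call the result $G_0$.

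The overlap graph of hubs and dominoes is a forest, as it is for any two partitions of an interval into subintervals. A domino meets at most two hubs, and if it meets two, at most one of its ends meets both. Hence every cycle of $G_0$ is a triangle. A depth-first search tree shows that $G_0$ is a zigzag, so DimeNet computes $F_{G_0}$.

Compatible relabelings preserve the set of hubs, so each has $\Lambda=(-2)^p$. Thus $\Lambda(S)\ne0$, while $\Lambda$ vanishes on all compatible patterns of class (a). Lemma A.3 gives the lower bound.

**The smaller example.** For $k=1$, use three hubs of degrees $7,7,6$ and ten ends of degree 3. There are five dominoes, and the polynomial has degree 50. No nonempty proper set of hubs has total degree divisible by 4, which forces connectivity. Deleting a hub leaves at least two dominoes on two hubs. Deleting an end leaves four dominoes on three hubs. A cycle remains in both cases. The functional and the interval construction apply as before.

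**The upper bound.** With $N$ marks, the inner pooling obtains $d_{u_iu_j}=\sum_v\mathbb 1_{v=u_i}d_{vu_j}$. The model evaluates the required polynomial in these distances and sums over all tuples. ∎

### A.3 Proof of Theorem 5.1

We choose a large integer $s$, and then a much larger integer $e$. Put $L=100(e+s+16)$. The vertices are two hubs $a,b$ and sixteen *small* vertices $1,\dots,16$, with degrees

$$\deg i=2L+i,\qquad \deg b=3L,\qquad \deg a=\sum_{i=1}^{16}\deg i-3L-2e.$$

All patterns below are integral and have these degrees. The degrees are distinct, so $S=M_{G_0}$ in Lemma A.3. It suffices to find a zigzag $G_0$ of height five such that $M_{G_0}$ is outside the span of the $M_G$ with $G\in\mathcal B$, the class in Lemma A.2(b).

**Coordinates.** Let $j=\omega_{ab}$, and let $H$ be the pattern induced on the small vertices. Summing degrees shows that $H$ has total weight $e+j$. Substitute $\sigma_a=(1,0)$, $\sigma_b=(1,\eta)$ and $\sigma_i=(t_i,1)$. Then

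$$M_G=\eta^{2j}\prod_i(1-\eta t_i)^{2\omega_{bi}}\cdot H(t),\qquad H(t)=\prod_{ik\in E(H)}(t_i-t_k)^{2\omega_{ik}}.\tag{2}$$

We compare spans modulo $\eta^{2s}$, so only patterns with $j<s$ matter. The coefficient of $\eta^r$ in (2) is a form of degree $2e+r$ in $t$.

Since $j+\sum_i\omega_{bi}=3L$, every linear combination $M$ of these polynomials satisfies

$$M(\eta,t)=(1-\eta t_z)^{6L}\,M\!\left(\frac{\eta}{1-\eta t_z},\ (t_i-t_z)_i\right)$$

for each small vertex $z$. Setting $t_z=0$ therefore preserves the dimension of any such span modulo $\eta^{2s}$.

The weight $\rho_i$ from a small vertex $i$ to the hubs lies in $[1.99L,\,2.01L]$. Hub $b$ sends weight between $2.99L$ and $3L$ to the small vertices, and $a$ sends more. It follows that:

- **(i)** every small vertex is adjacent to a hub;
- **(ii)** each hub has at least two small neighbors;
- **(iii)** at most one small vertex is not adjacent to $a$.

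Put $\kappa=e^{14}/14!$. Among monomials of a given degree $2e+O_s(1)$ in 15 variables, each possible parity class of exponent vectors has $(1+o(1))\kappa$ members. Asymptotics are for $e\to\infty$ with $s$ fixed.

**Upper bound for $\mathcal B$.** We split the patterns into three cases.

*Case 1: $H$ is disconnected.* Fix a division of the small vertices into two nonempty sets with no edges between them. Then $H(t)$ is a form of degree $2(e+j)$ in 14 differences. Modulo $\eta^{2s}$, the other factor of (2) lies in a fixed space whose dimension depends only on $s$. Summing over divisions and over $j$, these patterns span dimension $O_s(e^{13})$.

*Case 2: $H$ is connected and $G$ has a cut vertex $y$.* Deleting a hub leaves $G$ connected, so $y$ is small. By (i), $G-y$ has exactly two components, one for each hub, and $j=0$. By (ii) and (iii), the component of $b$ contains exactly one small vertex $x$.

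The value $\omega_{xy}\le e$ determines $\omega_{bx}$ and $\omega_{by}$. Given $x$, $y$ and $\omega_{xy}$, the polynomial (2) is a fixed polynomial times a form of degree $2(e-\omega_{xy})$ in the 14 differences $t_i-t_y$, $i\ne x,y$. These patterns span dimension at most $C_0\kappa$, where $C_0$ is independent of $s$ and $e$.

*Case 3: $H$ is connected and $G$ has no cut vertex.* Since $G\in\mathcal B$, some $G-z$ is a forest. The vertex $z$ is small, because by (ii) each hub lies on a cycle avoiding the other hub.

For each small $i\ne z$, select the edge $ia$ if it exists, and otherwise select $ib$. By (iii), the second choice is made for at most one vertex $x$. We have selected 15 edges of a forest on 17 vertices, so it has at most one further edge. That edge cannot join two neighbors of $a$, so it is $ab$, or $by$ or $xy$ for some small $y$.

Consequently, apart from $z$ and at most two exceptions, every small vertex has all its neighbors in $\{a,z\}$. After setting $t_z=0$, the polynomial (2) is even in 13 of the 15 remaining variables.

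There are $16\binom{15}{2}=1680$ choices of $z$ and the two exceptions. For each choice, each of the $2s$ coefficients in $\eta$ uses at most two parity classes. These patterns span dimension at most $(6720s+o(1))\kappa$.

Adding the three cases, the span for $\mathcal B$ has dimension at most

$$(6720s+C_0+o(1))\kappa.\tag{3}$$

**Lower bound for zigzags.** Fix two small vertices $x,y$, and let $0\le j<s$. Divide the other fourteen into ordered pairs $(i_l,k_l)$, $l\le7$. Let $H$ have arbitrary nonnegative integer weights, of total $e+j$, on the edges $yx$, $yi_l$ and $i_lk_l$. Put $\rho_i=\deg i-\deg_H i$, and complete $H$ by

$$\omega_{ab}=j,\quad \omega_{bx}=\rho_x,\quad \omega_{by}=3L-j-\rho_x,\quad \omega_{ay}=\rho_y-\omega_{by},\quad \omega_{ai}=\rho_i\ \ (i\ne x,y).$$

These weights are nonnegative and give the prescribed degrees. The result is a zigzag of height five. Its tree starts with the path $x,b,y,a$, each $i_l$ is a child of $a$, and $k_l$ is a child of $i_l$.

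Set $t_y=0$. We claim that the resulting $H(t)$ span all forms of degree $2(e+j)$ that are even in $t_x$. In any monomial of such a form, the other fourteen variables can be paired so that each pair has even total degree. So it suffices to show that binary forms of degree $2r$ in $t_i,t_k$ are spanned by

$$t_i^{2\alpha}(t_i-t_k)^{2r-2\alpha}\quad\text{and}\quad t_k^{2\alpha}(t_i-t_k)^{2r-2\alpha},\qquad 0\le\alpha\le r.$$

Dehomogenize by $t_i=t$ and $t_k=t-1$. Among polynomials of degree at most $2r$, the two families span those even in $t$ and those even in $t-1$. Each space has dimension $r+1$. A polynomial in both has period 2, so it is constant. Their sum has dimension $2r+1$, which proves the claim.

For each $j$, the forms $H(t)$ thus fill $2^{13}=8192$ parity classes. Since $M_G=\eta^{2j}(H(t)+O(\eta))$, the dimensions for different $j$ add. These zigzags span dimension at least

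$$(8192s-o(1))\kappa.\tag{4}$$

Choose $s$ with $1472s>C_0$, and then $e$ large. Now (4) exceeds (3), so one of these zigzags has its polynomial outside the span for $\mathcal B$. Lemmas A.1 and A.3 complete the proof. ∎

### A.4 Proof of Theorem 5.2

One 2-FWL layer computes $A$ and $A^\top$, and a second multiplies them.

The pattern $G_0$ of $(AA^\top)_{uv}$ has roots $u,v$ and three further vertices $x,y,z$. Its weights are 4 on $ux,vy$ and 1 on $uz,vz,xz,yz$. Vertex $z$ has degree 4, and all others have degree 5.

Set $\sigma_u=\sigma_v=(1,0)$, and $\sigma_i=(t_i,1)$ at the other vertices. Let $\Lambda$ extract the coefficient of $t_xt_yt_z^2$. Both compatible relabelings of $G_0$ give $(t_z-t_x)^2(t_z-t_y)^2$, so $\Lambda(S)=8$.

Let $G$ be compatible with $\Lambda(M_G)\ne0$. It has no edge $uv$, so the total weight inside $\{x,y,z\}$ is $(14-10)/2=2$. All three variables occur, so these vertices induce a path. Each of them sends weight between 2 and 4 to the roots. Hence all three are adjacent to a root. Each root has degree 5, so it has at least two neighbors on the path.

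Thus $G$ violates Lemma A.2(c), and Lemma A.3 applies. ∎

### A.5 Proof of Theorem 5.3

**The clouds.** Define the groups

$$\Gamma^\pm=\{(x,y,z)\in\mathbb Z_{12}\times\mathbb Z_{15}\times\mathbb Z_{20}:\ x\equiv y\ (\mathrm{mod}\ 3),\ x\equiv z\ (\mathrm{mod}\ 4),\ y\equiv\pm z\ (\mathrm{mod}\ 5)\}.$$

Each has order 60, and any two coordinates determine the third. Fix a transcendental $\theta>0$, and put $\zeta_m=\exp(2\pi\mathrm i/m)$. For $\gamma=(x,y,z)$, let $q_j(\gamma)$ be the vector

$$(\theta\zeta_{12}^x,\ \theta^2\zeta_{15}^y,\ \theta^3\zeta_{20}^z)\in\mathbb C^3=\mathbb R^6$$

with its $j$-th coordinate replaced by zero. We call $j$ its *type*. The cloud $P^\pm$ consists of the 180 points $q_j(\gamma)$ with $j\in\{1,2,3\}$ and $\gamma\in\Gamma^\pm$.

The group $\Gamma^\pm$ acts on $P^\pm$ by isometries, transitively on each type. Complex conjugation preserves both clouds and fixes the points $o_j=q_j(0)$.

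**One-sided models fail.** Let $\tau:P^+\to P^-$ conjugate the third coordinate of type-1 points and fix all other points. This bijection preserves types, fixes each $o_j$ and commutes with conjugation. For all $v,w\in P^+$,

$$\{\!\{d(v,w),\,d(v,\bar w)\}\!\}=\{\!\{d(\tau v,\tau w),\,d(\tau v,\overline{\tau w})\}\!\}.\tag{5}$$

Indeed, if the types are 1 and 2, only the third coordinate is nonzero in both points, and $\tau$ exchanges the two distances. In every other case, $\tau$ acts on $v,w,\bar w$ as a single isometry.

We show by induction over layers that

$$h^+(o_j,v)=h^-(o_j,\tau v)\qquad\text{for all }j,v.\tag{6}$$

Initially this follows from (5), because $\bar o_j=o_j$. For the inductive step we check each operation.

- **Local.** The functions $h^\pm(o_j,\cdot)$ are invariant under conjugation. Pairing $w$ with $\bar w$ and using (5) shows that the multisets $\mathsf L_u$ agree.
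- **Single-point.** By transitivity, $h^\pm(v,v)=h^\pm(o_k,o_k)$ when $v$ has type $k$. These values agree by (6).
- **Global.** The row multisets agree by (6). For columns, count the features of all pairs whose second point has type $k$, first by columns and then by rows. Each type is an orbit of size 60, so every column of type $k$ has the multiset $\{\!\{h^\pm(o_j,v):j\le3,\ v\text{ of type }k\}\!\}$. These multisets agree by (6).

This proves (6). The row and column multisets of each type agree after the last layer as well, so either pooling order gives equal outputs.

**DimeNet succeeds.** Every squared distance has the form $\theta^2\delta_1+\theta^4\delta_2+\theta^6\delta_3$, where the three terms come from the three coordinates. The $\delta_j$ are algebraic, so the distance determines them. Regular 15-gons and 20-gons of radius one have no chord of length one. Hence, for $j=2,3$, we have $\delta_j=1$ exactly when one of the two points has type $j$ and the other does not.

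Consider a triple $(r_1,r_2,r_3)$ in $P^\pm$ with the same distances as $(o_1,o_2,o_3)$. Its set of type-2 points is $\{r_2\}$ or $\{r_1,r_3\}$. Its set of type-3 points is $\{r_3\}$ or $\{r_1,r_2\}$. These sets are disjoint, so $r_j$ has type $j$ for each $j$. The vanishing $\delta_j$ show that shared nonzero coordinates agree. Therefore $r_j=q_j(\gamma)$ for a single $\gamma\in\Gamma^\pm$.

Now let $g=(1,1,1)\in\Gamma^+$, and take the following sequence in $P^+$:

$$o_1,\ o_2,\ o_3,\ q_2(g),\ q_3(g),\ q_1(g).$$

Count the six-term sequences that reproduce its distances between terms at most two positions apart. Only finitely many distances occur in the two clouds, so each required indicator agrees on them with a polynomial. By Lemma A.1, four-layer DimeNet and every two-sided architecture compute this count. It is positive for $P^+$.

In $P^-$, such a sequence must have the form

$$q_1(\gamma),\ q_2(\gamma),\ q_3(\gamma),\ q_2(\gamma'),\ q_3(\gamma'),\ q_1(\gamma').$$

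The distances between positions 2 and 4 and between positions 3 and 5 force $\gamma'-\gamma\in\{\pm1\}^3$. The congruences modulo 3 and 4 make all three signs equal, while the congruence modulo 5 makes the last two opposite. So the count for $P^-$ is zero. ∎
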